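# A Convergence Theory for ReLU Networks with Arbitrary Weight Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Polynomial-time convergence of over-parameterized networks has been proved one architecture at a time. Results for general architectures either send the width to infinity or lose factors exponential in the depth.

We prove one theorem for every network built from ReLUs, Gaussian weight matrices shared in any pattern, and nonnegative sums. This class includes convolutional networks with average pooling, stacked recurrent networks, graph networks, pre-activation ResNets and weight-tied networks. Let $N$ be the size of the computation graph on the training set, and let $\lambda$ be the least eigenvalue of the limiting covariance of the outputs at initialization. Then SGD fits arbitrary labels at width $\mathsf{poly}(N/\lambda)$ in $\mathsf{poly}(N/\lambda)\log\frac1\varepsilon$ iterations. Conversely, a polynomial iteration bound at all large widths forces $\lambda\ge1/\mathsf{poly}(N)$.

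No assumption against exploding gradients is needed. The key fact is that the covariance recursion is entrywise monotone and homogeneous, so its relative errors add instead of multiplying.

For many architectures the criterion reduces to a random walk, and the lower bound then holds at every width above a fixed polynomial. For example, unstrided convolutional networks with global average pooling can fit all separated $d\times d$ images in polynomial time exactly when their depth is $\Omega(d^2/\log d)$, although depth $d$ already covers the image.

# 1 Introduction

Allen-Zhu, Li and Song [1] proved that gradient descent (GD) and stochastic gradient descent (SGD) train a depth-$L$ ReLU network to zero loss on any $n$ inputs at mutual distance at least $\delta$. Their width and running time are $\mathsf{poly}(n,L,1/\delta)$. The difficult part is the polynomial dependence on $L$, because the natural induction loses a constant factor in each layer.

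Section 6 of [1] suggests that the same plan should work for any ReLU network, and warns that each architecture may need its own proof. This leaves two questions.

*Is there one polynomial convergence theorem that allows every pattern of connections and shared weights?*

*Which architectures and datasets satisfy it, and which do not?*

**Motivation.** Weight sharing is the main obstacle. A reused matrix supplies no fresh randomness, and pooling adds vectors that passed through the same matrices. The convolutional model of [1] has separate weights at each position. Its companion paper on single-layer recurrent networks [2] takes about eighty pages. The second question also has real content: some standard architectures fail on well-separated data.

## 1.1 Our Result

We write the computation on the entire training set as one graph of size $N$, called a *ReLU circuit*.

- At width $\mathsf{poly}(N)$, every ReLU circuit is close to its linearization in a ball whose radius does not depend on the width. Its tangent kernel is also close to the infinite-width limit. This needs no separation, conditioning or stability hypothesis (Theorem 3).
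- GD and SGD converge linearly at width $\mathsf{poly}(N/\lambda)$, where $\lambda$ is computed by an explicit forward recursion (Theorem 1). A polynomial dependence on $1/\lambda$ is necessary (Theorem 2).
- If pooling occurs only at the output, separation should be measured by a backward random walk on the architecture. Inputs that are close in this sense stall GD at every sufficiently large width (Theorem 5). This gives sharp conditions for recurrent and convolutional networks (Section 6).

**Scope.** We do not cover max pooling, attention, normalization layers, or skip connections that feed an activation directly into another ReLU, as in the ResNet of [1]. Some restriction is to be expected, since batch normalization makes gradients explode exponentially [17]. Our polynomials are not optimized. Our lower bounds concern GD with stable step sizes. For general circuits the lower bound is $\min(m,1/\lambda)^{c}/\mathsf{poly}(N)$ at width $m$. We remove the dependence on $m$ only in the setting of Theorem 5, and there the hard labels are specified relative to the initial outputs.

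## 1.2 Other Related Works

The closest general theory is Tensor Programs [16]. It establishes the neural tangent kernel (NTK) limit [8] for a broader class than ours, with the architecture fixed and the width tending to infinity. Zhu, Liu and Belkin [18] prove near-linearity for acyclic graphs with smooth activations, treating the depth as a constant. Daniely, Frostig and Singer [6] prove concentration of the forward covariance for graphs without sharing, with polynomial dependence on depth for ReLU.

Polynomial guarantees for training are known for particular architectures [1, 2, 3, 7, 19]. Arora et al. [3] compute the convolutional NTK, but their finite-width theorem is for fully-connected networks. More recently, Wang [14] studies convergence toward stationarity for general architectures, and Matveev et al. [11] study convolutional networks whose depth and width grow together. To our knowledge, no earlier result gives a width polynomial in the size of the graph under arbitrary sharing.

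We borrow several tools. Nets over sparse vectors, splitting into blocks, and counting sign changes come from [1]. Gaussian conditioning follows [4, 16]. Non-expansiveness of monotone homogeneous maps is classical [9]. Bounding eigenvalues by Hadamard powers appears in [12]. The random-walk description of influence is due to [10, 15].

# 2 Preliminaries

We write $\mathsf{poly}(z)$ for $Cz^C$, where $C$ is an absolute constant that may change between lines and is sufficiently large in hypotheses. For matrices, $\le$ and $|\cdot|$ are entrywise, $\circ$ is the entrywise product, and $\preceq$ is the semidefinite order. We use the Bernstein, Vapnik–Chervonenkis and Hanson–Wright inequalities and standard Gaussian norm bounds as in [13].

Let $\phi(t)=\sqrt2\max(t,0)$ and $\phi'(t)=\sqrt2\cdot\mathbb 1_{t\ge0}$.

**Definition 2.1** (ReLU circuit). *A circuit of size $N\ge2$ and width $m\ge N$ has nodes $v\in[N]$, an input matrix $\mathbf A$, hidden matrices $\mathbf W_1,\dots,\mathbf W_N\in\mathbb R^{m\times m}$, and $n\le N$ outputs:*
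$$g_v=\mathbf Ax_v+\sum_{a=1}^N\mathbf W_a\sum_{u<v}c_{v,a,u}h_u,\qquad h_v=\phi(g_v),\qquad o_i=\sum_vp_{i,v}h_v,\qquad f_i=\langle B,o_i\rangle .$$
*The coefficients $c$ and $p$ are fixed and nonnegative, and the inputs satisfy $\langle x_u,x_v\rangle\ge0$.*

Nodes and matrices may be unused. Each example contributes its own nodes, so examples may be sequences of different lengths or different graphs. A convolution has one matrix for each filter offset. Several input matrices, and biases, are column blocks of $\mathbf A$. The input condition holds for nonnegative features, and also under the normalization of [1], which appends a constant coordinate.

Only the action of $\mathbf A$ on the span of the $x_v$ matters, so we take $x_v\in\mathbb R^m$. Set
$$\mathbf W=[\mathbf A\,|\,\mathbf W_1|\cdots|\mathbf W_N],\qquad s_v=\Big(x_v,\ \big(\textstyle\sum_uc_{v,a,u}h_u\big)_{a\in[N]}\Big),$$
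so that $g_v=\mathbf Ws_v$.

**Definition 2.2** (initialization). *The entries of $\mathbf W^{(0)}$ are $\mathcal N(0,1/m)$ and those of $B\in\mathbb R^m$ are $\mathcal N(0,1)$, all independent.*

This is the initialization of [1], with the factor $\sqrt2$ moved into $\phi$.

**The forward recursion.** For $\rho=\cos\theta\in[0,1]$, the arc-cosine function $\kappa$ of [5] satisfies
$$\kappa'(\rho)=1-\theta/\pi,\qquad\kappa(\rho)=\rho\,\kappa'(\rho)+\tfrac1\pi\sin\theta\ \in[1/\pi,1].\tag{2.1}$$
We have $\kappa''(\rho)=1/(\pi\sqrt{1-\rho^2})$. Hence the Taylor coefficients $\kappa_j$ are nonnegative, and $\kappa_j=\Theta(j^{-5/2})$ for even $j\ge2$. Define $X_{uv}=\langle x_u,x_v\rangle$ and
$$\mathcal T(Q)_{uv}=\sum_{a,u',v'}c_{u,a,u'}c_{v,a,v'}Q_{u'v'},\qquad\Phi(S)_{uv}=\sqrt{S_{uu}S_{vv}}\;\kappa\Big(\frac{S_{uv}}{\sqrt{S_{uu}S_{vv}}}\Big).$$
Thus $\Phi(S)_{uv}=\mathbb E\,\phi(z_u)\phi(z_v)$ for $z\sim\mathcal N(0,S)$. The leading $v\times v$ block of $\mathcal T(Q)$ depends only on the leading $(v-1)\times(v-1)$ block of $Q$. So the equations
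$$\Sigma=X+\mathcal T(H),\qquad H=\Phi(\Sigma)$$
determine $\Sigma$ and $H$ one node at a time.

**Normalization.** A node with $\Sigma_{vv}=0$ is identically zero and can be discarded. By homogeneity of $\phi$, we can rescale each remaining node and compensate in its outgoing coefficients, without changing $f$ as a function of $\mathbf W$. So we assume $\Sigma_{vv}=1$. Then $1/\pi\le H\le1$, and $\bar c_{v,a}=\sum_uc_{v,a,u}$ satisfies
$$1\le\|x_v\|^2+\textstyle\sum_a\bar c_{v,a}^2\le\pi .\tag{2.2}$$
We fix the overall output scale by $\max_i\sum_vp_{i,v}=1$.

**Definition 2.3.** *Let $\Theta$ solve $\Theta=\kappa'(\Sigma)\circ(\Sigma+\mathcal T(\Theta))$. The output covariance $V$, the tangent kernel $K$ and the non-degeneracy parameter $\lambda$ are*
$$V_{ij}=p_i^\top Hp_j,\qquad K_{ij}=p_i^\top\Theta p_j,\qquad\lambda=\lambda_{\min}(V).$$

## 2.1 Objective and Gradient

We minimize $F(\mathbf W)=\frac12\|f(\mathbf W)-y\|^2$. All of $\mathbf W$, including $\mathbf A$, is trained, and the output layer $B$ is frozen. SGD draws a uniform batch $S\subseteq[n]$ of a fixed size and subtracts $\eta\frac n{|S|}\sum_{i\in S}(f_i-y_i)\nabla f_i$ from $\mathbf W$. GD is the case $S=[n]$.

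Stack the node vectors in $(\mathbb R^m)^N$. Let $\mathbf D=\operatorname{diag}(\phi'(g))$, with blocks $\mathbf D_v$. Let $\mathbf M$ be the strictly lower triangular block matrix with blocks $\mathbf M_{vu}=\sum_ac_{v,a,u}\mathbf W_a$. Define
$$\mathbf R=(\mathbf I-\mathbf{DM})^{-1},\qquad\mathbf G=\mathbf{MR},\qquad b_i=\mathbf R^\top(p_i\otimes B).$$
An infinitesimal vector $w$ added to the activations changes $h$ by $\mathbf Rw$ and $g$ by $\mathbf Gw$. Backpropagation computes
$$\nabla f_i=\textstyle\sum_v(\mathbf Db_i)_v\,s_v^\top.\tag{2.3}$$

# 3 Our Results and Techniques

**Theorem 1** (convergence). *Consider any ReLU circuit with $\lambda>0$. Let $R\ge1$ and $\varepsilon,p\in(0,1)$, and suppose $m\ge\mathsf{poly}(NR/(\lambda p))$. For any labels with $\|y\|\le R$ and any batch size, with probability at least $1-p$, SGD with $\eta=\lambda/(8N^7m)$ reaches $F\le\varepsilon$ after*
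$$T=O\Big(\frac{N^8}{\lambda^2}\log\frac{NR}{p\varepsilon}\Big)$$
*iterations. For GD, a single event of probability $1-p$ works for all such labels.*

Call a step size *stable* if $\eta m\|K\|_2\le1$. Up to a factor of two, this is the range in which linearized GD does not diverge. It contains the step size of Theorem 1.

**Theorem 2** (converse). *There is an absolute constant $c>0$ such that the following holds for every ReLU circuit, unit vector $\nu\in\mathbb R^n$ and width $m\ge\mathsf{poly}(N)$, with probability at least $1-e^{-m^c}$. For all $R\ge1$, all labels with $\|y-f(\mathbf W^{(0)})\|\le R$ and all stable step sizes, GD satisfies*
$$\big|\langle\nu,f(\mathbf W^{(t)})-f(\mathbf W^{(0)})\rangle\big|\le\tfrac1{10}\qquad\text{for all }t\le\frac{\min\{m,\,1/(\nu^\top V\nu)\}^c}{R\cdot\mathsf{poly}(N)} .$$

*Remark.* Take the fixed labels $y=\nu$, where $\nu$ is a bottom eigenvector of $V$. By symmetry of $B$, with constant probability we have $\langle\nu,f(\mathbf W^{(0)})\rangle\le0$ and can take $R=O(\sqrt N)$. The loss then stays above $0.4$ for the stated time. So a guarantee of the form in [1], with one polynomial iteration bound for all bounded labels and all large widths, holds for a family of circuits if and only if $\lambda\ge1/\mathsf{poly}(N)$.

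# 4 Conceptual Messages and Technical Theorems

## 4.1 Weight Sharing Costs Only a Polynomial

**Theorem 3** (linearization). *For every ReLU circuit and $\varepsilon\in(0,1)$ there is a radius $\omega=1/\mathsf{poly}(N/\varepsilon)$ with the following property. If $m\ge\mathsf{poly}(N/\varepsilon)$, then with probability at least $1-e^{-m/\mathsf{poly}(N/\varepsilon)}$, for all $i,j$ and all $\mathbf W,\widetilde{\mathbf W}$ within spectral distance $\omega$ of $\mathbf W^{(0)}$:*

*(a) $\|\nabla f_i(\mathbf W)-\nabla f_i(\mathbf W^{(0)})\|_F\le\varepsilon\sqrt m$;*

*(b) $|f_i(\widetilde{\mathbf W})-f_i(\mathbf W)-\langle\nabla f_i(\mathbf W^{(0)}),\widetilde{\mathbf W}-\mathbf W\rangle|\le\varepsilon\sqrt m\,\|\widetilde{\mathbf W}-\mathbf W\|_F$;*

*(c) $|\frac1m\langle\nabla f_i(\mathbf W^{(0)}),\nabla f_j(\mathbf W^{(0)})\rangle-K_{ij}|\le\varepsilon$.*

## 4.2 The Forward Pass Decides Trainability

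**Theorem 4** (kernel versus covariance). *For every ReLU circuit and unit vector $\nu$,*
$$\tfrac1N\,\nu^\top V\nu\ \le\ \nu^\top K\nu\ \le\ \mathsf{poly}(N)\,(\nu^\top V\nu)^{1/3}.$$
*Moreover, $K_{ii}\le N$ and $\frac1{\pi N}\le\|K\|_2\le N^2$.*

So, up to polynomials, gradients can move the outputs in exactly those directions in which the random network already fluctuates.

# 5 Proof Overview

**Step 1: forward propagation.** However the matrices are shared, a forward pass multiplies $\mathbf W$ by only $N$ vectors. All pre-activations therefore lie in the column span of one $m\times N$ Gaussian matrix. A law of large numbers that is uniform over this span shows that the empirical Gram matrices follow the forward recursion with small entrywise relative errors. Monotonicity and homogeneity keep these errors from being amplified.

**Step 2: Jacobians.** A perturbation may be correlated with the ReLU signs that it later meets. Even so, if its Gram matrix is entrywise dominated by a multiple of the forward Gram matrix, a ReLU preserves that multiple. This follows from (2.1) and bounds $\|\mathbf R\|_2$ by a polynomial.

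**Step 3: stability.** Small weight changes flip few signs, and $\mathbf G$ is small between sparse sets of coordinates. One resolvent expansion then handles all paths through the graph together.

**Step 4: the kernel.** Backpropagation reuses transposed matrices, which would break Step 1. We instead differentiate in a random direction, which is another forward computation, and recover the kernel from a trace identity.

# 6 Notable Extensions

A *template* is an acyclic graph with one sink, whose sources are token positions $j$. Each edge $e=(u,v)$ carries a coefficient $c_e>0$ and a matrix $\mathbf W_e$, and
$$g_v=\textstyle\sum_{e=(u,v)}c_e\mathbf W_eh_u,\qquad\text{with }h_j=x_j\text{ at a source}.$$
Edges leaving sources carry input matrices, and the other edges carry hidden matrices. Sharing is arbitrary, except that edges entering the same node carry different matrices. Tokens are unit vectors with nonnegative inner products. The normalization of Section 2 becomes $\sum_{e\text{ into }v}c_e^2=1$.

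Walk backward from the sink, taking an incoming edge $e$ with probability $c_e^2$. Let $\pi_j$ be the probability of ending at position $j$. For token sequences $x,x'$, set
$$\operatorname{dist}(x,x')=\textstyle\sum_j\pi_j\|x_j-x'_j\|^2 .$$
An example is a *bag* of $k$ sequences, and $o_i$ is the average of their sink activations. Ordinary inputs have $k=1$. Under global average pooling, the bag consists of all translates of an image. As before, $N$ is the size of the resulting circuit.

**Theorem 5** (random-walk criterion). *Let $\Delta\in(0,1]$.*

*(a) If $\operatorname{dist}(x,x')\ge\Delta$ whenever $x,x'$ lie in different bags, then $\lambda\ge\Delta^{5/2}/\mathsf{poly}(N)$.*

*(b) Suppose bags 1 and 2 can be matched so that every matched pair has $\operatorname{dist}\le\Delta$. Let $\nu=(\mathbf e_1-\mathbf e_2)/\sqrt2$ and $y=f(\mathbf W^{(0)})+\nu$. For every $m\ge\mathsf{poly}(N)$, with probability at least $0.9$, GD with any stable step size has $F\ge1/4$ for the first $\Delta^{-c}/\mathsf{poly}(N)$ iterations. Here $c>0$ is an absolute constant.*

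The labels in (b) are among those covered by Theorem 1. Equivalently, they are the fixed labels $\nu$ for the centered network $f-f(\mathbf W^{(0)})$.

Take $k=1$, and call a dataset $\delta$-separated if any two sequences differ by at least $\delta$ in some token. Part (a) applies with $\Delta=\delta^2\min_j\pi_j$. Part (b) applies to two sequences that differ only at the least likely position. Thus **a template fits all labelings of all separated datasets in polynomial time if and only if $\min_j\pi_j\ge1/\mathsf{poly}(N)$.**

**Weight-tied networks.** A fully-connected network has one token and $\pi_1=1$. So it trains at width and in time $\mathsf{poly}(n,L,1/\delta)$ even if all hidden layers share one matrix.

**Recurrent neural networks.** If all coefficients equal 1 before normalization, the walk is uniform over paths. For $g_t=\mathbf W_1h_{t-1}+\mathbf Ax_t$ on sequences of length $d$, this gives $\pi_j=1/d$. Separation in any token therefore suffices, whereas [2] assumes separation in the first token. For $L$ stacked recurrent layers, $\min_j\pi_j=1/\binom{d+L-1}{L}$. The criterion then holds exactly when $\min(L,d)=O(1)$.

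**Convolutional neural networks.** Consider $d\times d$ images with $d\ge16$, whose pixels are tokens. Use $L\ge d$ layers of $3\times3$ filters with stride 1 and circular padding, followed by global average pooling.

**Theorem 6** (CNN). *If images are $\delta$-separated under all relative translations, then $\lambda\ge e^{-O(d^2/L)}\delta^5/\mathsf{poly}(nL)$. There are two such images, with $\delta=1$, for which the conclusion of Theorem 5(b) holds for $e^{\Omega(d^2/L)}/\mathsf{poly}(L)$ iterations.*

For $n,L,1/\delta\le\mathsf{poly}(d)$, polynomial time on all such datasets is therefore equivalent to $L=\Omega(d^2/\log d)$.

# Detailed Proofs

Sections 7–9 prove Theorems 3 and 4. Section 10 proves Theorems 1 and 2. Sections 11 and 12 prove Theorems 5 and 6.

## 7 Properties at Random Initialization

In this section $\mathbf W=\mathbf W^{(0)}$.

### 7.1 Reduction to One Thin Gaussian Matrix

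**Lemma 7.1.** *Let $\mathbf U$ have $m$ rows, at least $r$ columns, and independent $\mathcal N(0,1/m)$ entries. Let $q_1,\dots,q_r$ be queries, where $q_j$ is a function of $\mathbf Uq_1,\dots,\mathbf Uq_{j-1}$. There are $\Xi\in\mathbb R^{m\times r}$ with independent $\mathcal N(0,1)$ entries and random vectors $\alpha_j\in\mathbb R^r$ such that*
$$\mathbf Uq_j=\Xi\alpha_j/\sqrt m,\qquad\langle\alpha_j,\alpha_l\rangle=\langle q_j,q_l\rangle .$$

*Proof.* Use Gram–Schmidt to choose orthonormal $e_1,\dots,e_r$ with $q_j\in\operatorname{span}(e_1,\dots,e_j)$. If $q_j$ adds no direction, choose $e_j$ by a fixed rule. Given $\mathbf Ue_1,\dots,\mathbf Ue_{j-1}$, the vector $e_j$ is determined. By induction and rotation invariance, $\mathbf U$ is still an independent Gaussian matrix on the orthogonal complement of $e_1,\dots,e_{j-1}$. Take $\Xi=\sqrt m\,\mathbf U[e_1|\cdots|e_r]$, and let $\alpha_j$ be the coordinates of $q_j$ in this basis. □

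The $\alpha_j$ depend on $\Xi$, so we need uniform estimates. Let $\widehat{\mathbb E}$ be the average over the rows $\xi_k$ of $\Xi$, and let $\mathbb E$ refer to $\xi\sim\mathcal N(0,\mathbf I_r)$. Call $\Xi$ *$\varepsilon$-regular* if the following hold.

- **(R1)** For all $\alpha,\alpha',\beta,\beta'$, we have $\big|(\widehat{\mathbb E}-\mathbb E)[\phi'(\alpha\cdot\xi)\phi'(\alpha'\cdot\xi)(\beta\cdot\xi)(\beta'\cdot\xi)]\big|\le\varepsilon\|\beta\|\|\beta'\|$.
- **(R2)** For every intersection $S$ of at most four half-spaces, $|(\widehat{\mathbb E}-\mathbb E)\mathbb 1_S|\le\varepsilon$.
- **(R3)** For every set $I$ of at most $(\varepsilon/10r)^2m$ rows, $\sum_{k\in I}\|\xi_k\|^2\le\varepsilon m$.

**Lemma 7.2.** *If $m\ge\mathsf{poly}(r/\varepsilon)$, then $\Xi$ is $\varepsilon$-regular with probability at least $1-e^{-m/\mathsf{poly}(r/\varepsilon)}$.*

*Proof.* Let $T^2=48r^2/\varepsilon$. Then $\mathbb E\|\xi\|^2\mathbb 1_{\|\xi\|>T}\le3r^2/T^2=\varepsilon/16$. By Bernstein's inequality, the empirical version is at most $\varepsilon/8$ with the stated probability. This gives (R3).

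The sets in (R2) have VC dimension $O(r)$. So with the stated probability, (R2) holds even with accuracy $\varepsilon'=\varepsilon/(32T^2)$.

For (R1), take $\beta,\beta'$ of unit length. Replace each linear factor $t$ by its clipped value $\int_0^T(\mathbb 1_{t>s}-\mathbb 1_{t<-s})\,ds$. The clipped product is a double integral of indicators from (R2), so its deviation is at most $8T^2\varepsilon'=\varepsilon/4$. Clipping changes the integrand by at most $2\|\xi\|^2\mathbb 1_{\|\xi\|>T}$, which contributes at most $3\varepsilon/8$. □

**Fact 7.3.** *Let $\alpha,\alpha'$ be unit vectors at angle $\theta\le\pi/2$, and let $e_\pm$ be the unit vectors along $\alpha\pm\alpha'$. Then*
$$\mathbb E\big[\phi'(\alpha\cdot\xi)\phi'(\alpha'\cdot\xi)\,\xi\xi^\top\big]=\kappa'(\cos\theta)\,\mathbf I+\tfrac{\sin\theta}\pi\,(e_+e_+^\top-e_-e_-^\top),$$
*where the last term is zero if $\theta=0$.*

*Proof.* The two indicators select a wedge of opening $\pi-\theta$ around $e_+$. In polar coordinates, the entries along $e_+$ and $e_-$ are $\frac2\pi\int\cos^2$ and $\frac2\pi\int\sin^2$ over $[-\frac{\pi-\theta}2,\frac{\pi-\theta}2]$. These equal $(\pi-\theta\pm\sin\theta)/\pi$. The other diagonal entries are $1-\theta/\pi$, and the mixed entries vanish by symmetry. □

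### 7.2 Forward Propagation

Let $\widehat\Sigma_{uv}=\langle s_u,s_v\rangle$ and $\widehat H_{uv}=\langle h_u,h_v\rangle$. Then $\widehat\Sigma=X+\mathcal T(\widehat H)\ge0$ holds exactly.

**Lemma 7.4** (forward propagation). *Apply Lemma 7.1 to a query sequence that begins with $s_1,\dots,s_N$. Suppose $\Xi$ is $\varepsilon$-regular with $\varepsilon\le\frac1{100N}$. Then*
$$e^{-4\varepsilon}\Phi(\widehat\Sigma)\le\widehat H\le e^{4\varepsilon}\Phi(\widehat\Sigma),\tag{7.1}$$
*and $\widehat\Sigma,\widehat H$ are entrywise within a factor $e^{4\varepsilon N}$ of $\Sigma,H$. In particular, $\|s_v\|,\|h_v\|\in[0.98,1.03]$ and $\widehat H\ge0.3$.*

*Proof.* Since $\phi(t)=t\phi'(t)$, property (R1) gives
$$|\widehat H_{uv}-\Phi(\widehat\Sigma)_{uv}|\le\varepsilon\|s_u\|\|s_v\|\le\pi\varepsilon\,\Phi(\widehat\Sigma)_{uv}.$$
This implies (7.1).

Write $\sigma_u=\sqrt{S_{uu}}$ and $\rho=S_{uv}/(\sigma_u\sigma_v)$. The partial derivatives of $\Phi(S)_{uv}$ in $S_{uv}$ and $\sigma_u$ are $\kappa'(\rho)$ and $\sigma_v(\kappa(\rho)-\rho\kappa'(\rho))$. Both are nonnegative by (2.1). So $\Phi$ is entrywise monotone on the convex cone of nonnegative semidefinite matrices. It is also homogeneous of degree one.

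Suppose $\widehat H$ is within a factor $\gamma\ge1$ of $H$ on the first $v-1$ nodes. Since $X$ and the coefficients of $\mathcal T$ are nonnegative, $\widehat\Sigma$ is within $\gamma$ of $\Sigma$ on the first $v$ nodes. Hence $\Phi(\widehat\Sigma)$ is within $\gamma$ of $H$ there. By (7.1), $\widehat H$ is within $\gamma e^{4\varepsilon}$ of $H$ on the first $v$ nodes. □

### 7.3 Intermediate Layers

From now on $\mathbf P$ denotes a coordinate projection of $(\mathbb R^m)^N$.

**Lemma 7.5** (Jacobians). *There are $\Lambda=\mathsf{poly}(N)$ and an integer $k_0\ge m/\mathsf{poly}(N)$ such that, if $m\ge\mathsf{poly}(N)$, then with probability at least $1-e^{-m/\mathsf{poly}(N)}$:*

*(a) $\|\mathbf A\|_2,\|\mathbf M\|_2,\|\mathbf R\|_2,\|\mathbf G\|_2\le\Lambda$;*

*(b) $\|\mathbf{PGP}\|_2\le\frac1{1000N}$ for every $\mathbf P$ of rank at most $k_0$.*

*Proof.* **One vector.** Fix a unit vector $w$, and let $\dot h=\mathbf Rw$ and $\dot g=\mathbf Gw$. Then
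$$\dot s_v=\Big(0,\big(\textstyle\sum_uc_{v,a,u}\dot h_u\big)_a\Big),\qquad\dot g_v=\mathbf W\dot s_v,\qquad\dot h_v=\mathbf D_v\dot g_v+w_v .$$
Apply Lemma 7.1 to the queries $s_1,\dots,s_N,\dot s_1,\dots,\dot s_N$. Suppose $\Xi$ is $\varepsilon$-regular with $\varepsilon\le\frac1{100N}$.

Let $\gamma_v\ge0$ be the least number such that $|\langle\dot h_u,\dot h_{u'}\rangle|\le\gamma_v^2\widehat H_{uu'}$ for all $u,u'\le v$, and let $\gamma_0=0$. Fix $u,u'\le v$, and let $\theta$ be the angle between $s_u$ and $s_{u'}$. Nonnegativity of $\mathcal T$ and $X$ gives
$$|\langle\dot s_u,\dot s_{u'}\rangle|\le\gamma_{v-1}^2\widehat\Sigma_{uu'}.\tag{7.2}$$
Therefore
$$\begin{aligned}|\langle\mathbf D_u\dot g_u,\mathbf D_{u'}\dot g_{u'}\rangle|&\overset{①}\le\kappa'(\cos\theta)\,|\langle\dot s_u,\dot s_{u'}\rangle|+\big(\tfrac{\sin\theta}\pi+\varepsilon\big)\|\dot s_u\|\|\dot s_{u'}\|\\&\overset{②}\le\gamma_{v-1}^2\|s_u\|\|s_{u'}\|\,\big(\kappa(\cos\theta)+\varepsilon\big)\ \overset{③}\le\ e^{8\varepsilon}\gamma_{v-1}^2\widehat H_{uu'}.\end{aligned}$$
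Here ① is (R1) with Fact 7.3, ② is (7.2) with (2.1), and ③ is (7.1) with $\kappa\ge1/\pi$.

Put $\gamma=e^{4\varepsilon}\gamma_{v-1}$. Adding $w_u$ and $w_{u'}$ increases the bound by at most $2.1\gamma+1\le(8\gamma+16)\widehat H_{uu'}$. So $\gamma_v\le e^{4\varepsilon}\gamma_{v-1}+4$, and $\gamma_N\le5N$. It follows that $\|\dot h_v\|,\|\dot s_v\|\le6N$. Using (R3) for the second inequality, we obtain
$$\|\mathbf Rw\|\le6N^{3/2},\qquad\|\mathbf{PG}w\|\le6\sqrt\varepsilon N^{3/2}\quad\text{if }\operatorname{rank}\mathbf P\le(\varepsilon/20N)^2m.\tag{7.3}$$
Choose $\varepsilon=1/\mathsf{poly}(N)$ so that $6\sqrt\varepsilon N^{3/2}\le\frac1{2000N}$. For each fixed $w$, (7.3) fails with probability at most $e^{-m/\mathsf{poly}(N)}$.

**All vectors.** Take a $\frac12$-net of the unit sphere in each coordinate subspace of dimension $k_0$. Together these nets have at most $(5eNm/k_0)^{k_0}$ points. If $m/k_0$ is a sufficiently large polynomial in $N$, a union bound gives (7.3) at all of them. This proves (b), and shows that $\|\mathbf{RP}\|_2\le12N^{3/2}$ whenever $\operatorname{rank}\mathbf P\le k_0$.

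Split the coordinates into $\lceil Nm/k_0\rceil$ blocks. Cauchy–Schwarz gives $\|\mathbf R\|_2\le12N^{3/2}\lceil Nm/k_0\rceil^{1/2}=\mathsf{poly}(N)$. Finally, with the required probability all $N+1$ weight matrices have spectral norm at most 3. Then (2.2) gives $\|\mathbf M\|_2\le6N^{3/2}$. □

### 7.4 Backward Propagation

**Lemma 7.6.** *Let $\tau\in(0,1)$ and $m\ge\mathsf{poly}(N/\tau)$, and suppose $\|\mathbf R\|_2\le\Lambda$. With probability at least $1-e^{-\Omega(\tau m)}$ over $B$, for all $i$ and all $\mathbf P$ of rank at most $\tau m$,*
$$\|b_i\|\le2\Lambda\sqrt m,\qquad\|\mathbf Pb_i\|\le O(\Lambda)(N\tau)^{1/4}\sqrt m .$$

*Proof.* The vector $b_i$ is the image of $B$ under an independent linear map of norm at most $\Lambda$. This gives the first bound. For a fixed $\mathbf P$ of rank $k=\lceil\tau m\rceil$, Gaussian concentration gives $\|\mathbf Pb_i\|\le\Lambda(\sqrt k+t)$ except with probability $e^{-t^2/2}$. Take $t^2=4k\log(eN/\tau)$ and a union bound over $i$ and $\mathbf P$. Then use $\tau\log(eN/\tau)=O(\sqrt{N\tau})$. □

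## 8 Stability against Adversarial Weight Perturbations

Assume the conclusions of Lemma 7.5. A tilde marks a quantity evaluated at $\mathbf W^{(0)}+\mathbf W'$, where $\mathbf W'$ may depend on the initialization. By (2.2), $\|\widetilde{\mathbf M}-\mathbf M\|_2\le2N^{3/2}\|\mathbf W'\|_2$.

**Lemma 8.1** (resolvent perturbation). *Let $\bar{\mathbf D}$ be diagonal with entries in $[0,\sqrt2]$, and equal to $\mathbf D$ outside the range of some $\mathbf P$ of rank at most $k_0$. If $\|\mathbf W'\|_2\le1/\mathsf{poly}(N)$, then $\bar{\mathbf R}=(\mathbf I-\bar{\mathbf D}\widetilde{\mathbf M})^{-1}$ satisfies*
$$\|\bar{\mathbf R}\|_2\le\mathsf{poly}(N),\qquad\|\mathbf P\widetilde{\mathbf M}\bar{\mathbf R}\mathbf P\|_2\le\tfrac3{1000N}.$$

*Proof.* First let $\mathbf W'=0$. Put $\mathbf E=\bar{\mathbf D}-\mathbf D$, so that $\mathbf E=\mathbf{PEP}$ and $\|\mathbf E\|_2\le\sqrt2$. From $\mathbf I-\bar{\mathbf D}\mathbf M=(\mathbf I-\mathbf{EG})(\mathbf I-\mathbf{DM})$ we get
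$$\bar{\mathbf R}=\mathbf R+\mathbf R\sum_{j\ge0}(\mathbf{E\,PGP})^j\,\mathbf{EG},\qquad\mathbf{PM}\bar{\mathbf R}\mathbf P=\mathbf{PGP}\sum_{j\ge0}(\mathbf{E\,PGP})^j .$$
By Lemma 7.5, these have norms at most $\Lambda+3\Lambda^2$ and $\frac2{1000N}$. A Neumann series then shows that passing from $\mathbf M$ to $\widetilde{\mathbf M}$ changes each matrix by at most $\mathsf{poly}(N)\|\mathbf W'\|_2$. □

**Lemma 8.2** (forward perturbation). *There is $\Lambda_1=\mathsf{poly}(N)$ such that the following holds for all $\tau\le1/\mathsf{poly}(N)$. Suppose the matrix $\Xi$ of the forward pass is $\tau$-regular and $\|\mathbf W'\|_2\le\omega:=\tau^{3/2}/(2\Lambda_1)$. Then $\|\widetilde g-g\|\le\Lambda_1\|\mathbf W'\|_2$, and $\widetilde{\mathbf D}$ differs from $\mathbf D$ in at most $3N\tau m\le k_0/2$ entries.*

*Proof.* Write $\widetilde h-h=\bar{\mathbf D}(\widetilde g-g)$. Here $\bar{\mathbf D}$ holds the secant slopes of $\phi$ where the sign changes, and equals $\mathbf D$ elsewhere. With $q_v=\mathbf W's_v$, we also have $\widetilde g-g=\widetilde{\mathbf M}(\widetilde h-h)+q$. Solving these two equations gives
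$$\widetilde g-g=q+\widetilde{\mathbf M}\bar{\mathbf R}\bar{\mathbf D}q.\tag{8.1}$$

Suppose $\|\widetilde g-g\|\le\tau^{3/2}$. By (R2), each node has at most $2\tau m$ coordinates with $|g_{v,k}|\le\tau/\sqrt m$. At most $\tau m$ coordinates in total move by $\tau/\sqrt m$ or more. So at most $3N\tau m$ signs change. Lemma 8.1 and (8.1) now give the stronger bound $\|\widetilde g-g\|\le\Lambda_1\|\mathbf W'\|_2\le\tau^{3/2}/2$.

Apply this along $t\mathbf W'$ for $t\in[0,1]$. The quantity $\|\widetilde g-g\|$ is continuous in $t$ and starts at zero, so it never reaches $\tau^{3/2}$. □

*Proof of Theorem 3(a) and (b).* The resolvent identity gives
$$(\widetilde b_i-b_i)^\top=b_i^\top\big[(\widetilde{\mathbf D}-\mathbf D)\widetilde{\mathbf M}+\mathbf D(\widetilde{\mathbf M}-\mathbf M)\big]\widetilde{\mathbf R}.$$
Lemma 8.2, and Lemma 7.6 with $3N\tau$ in place of $\tau$, give $\|(\widetilde{\mathbf D}-\mathbf D)b_i\|\le\mathsf{poly}(N)\tau^{1/4}\sqrt m$. Lemma 8.1 bounds $\widetilde{\mathbf R}$. Hence
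$$\|\widetilde{\mathbf D}\widetilde b_i-\mathbf Db_i\|\le\mathsf{poly}(N)\tau^{1/4}\sqrt m .$$
Also, $\|\widetilde s_v-s_v\|=O(\tau^{3/2})$ by (2.2). Insert these bounds in (2.3) and take $\tau=\varepsilon^4/\mathsf{poly}(N)$. This proves (a).

The gradient of a locally Lipschitz function vanishes almost everywhere on its zero set. So the chain rule for $\phi$ holds almost everywhere, and (2.3) is the true gradient almost everywhere. By (a), the function $f_i(\mathbf W)-\langle\nabla f_i(\mathbf W^{(0)}),\mathbf W\rangle$ is then $\varepsilon\sqrt m$-Lipschitz on the ball. This is (b). □

## 9 The Tangent Kernel at Random Initialization

**Fact 9.1.** *We have $0\le\Theta\le NH$. If a matrix $E$ satisfies $|E|\le\kappa'(\Sigma)\circ\mathcal T(|E|)+\varepsilon$ entrywise, then $|E|\le\pi N\varepsilon$.*

*Proof.* By (2.1), $\kappa'(\Sigma)\circ\mathcal T(H)\le\kappa'(\Sigma)\circ\Sigma\le H$. Also $1\le\pi H$. Induction gives $\Theta\le vH$ and $|E|\le\pi v\varepsilon H$ on the first $v$ nodes. □

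### 9.1 Proof of Theorem 3(c)

Let $\varepsilon_1=\varepsilon^2/\mathsf{poly}(N)$. Every event below has probability at least $1-e^{-m/\mathsf{poly}(N/\varepsilon)}$.

Let $\mathbf Z$ be an independent copy of $\mathbf W^{(0)}$, and differentiate the network in direction $\mathbf Z$:
$$\dot g_v=\mathbf Zs_v+\mathbf W^{(0)}\dot s_v,\qquad\dot h_v=\mathbf D_v\dot g_v,$$
where $\dot s_v$ is formed from $\dot h$ as in Lemma 7.5. Then $\dot h=\mathbf{RD}(\mathbf Zs_v)_v$, so $\|\dot h\|\le\mathsf{poly}(N)\|\mathbf Z\|_2\le\mathsf{poly}(N)$. Given $\mathbf W^{(0)}$, each $\langle\dot h_u,h_v\rangle$ is a centered Gaussian of variance at most $\mathsf{poly}(N)/m$. So all of these inner products are at most $\varepsilon_1$ in absolute value.

Apply Lemma 7.1 to $[\mathbf W^{(0)}|\mathbf Z]$, with the queries $(s_v,0)$ followed by the queries $(\dot s_v,s_v)$. Call their coefficient vectors $\alpha_v$ and $\beta_v$, and assume that $\Xi$ is $\varepsilon_1$-regular. With $Q_{uv}=\langle\dot h_u,\dot h_v\rangle$, we have
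$$\langle\beta_u,\beta_v\rangle=(\widehat\Sigma+\mathcal T(Q))_{uv},\qquad|\langle\beta_u,\alpha_v\rangle|=|\langle\dot s_u,s_v\rangle|\le\pi\varepsilon_1 .$$

Evaluate $Q_{uv}$ by (R1) and Fact 7.3. The vectors $(\sin\theta)e_\pm$ are combinations of $\alpha_u$ and $\alpha_v$ with bounded coefficients. So the rank-two term of Fact 7.3 contributes at most $\mathsf{poly}(N)\varepsilon_1$. Since $\kappa'$ is $\frac12$-Hölder, Lemma 7.4 gives
$$\big|Q-\kappa'(\Sigma)\circ(\Sigma+\mathcal T(Q))\big|\le\mathsf{poly}(N)\sqrt{\varepsilon_1}.$$
By Fact 9.1, $|Q-\Theta|\le\varepsilon/3$.

Let $J_i$ be the linear map $\mathbf Z\mapsto\sum_vp_{i,v}\dot h_v$. Its norm from the Frobenius norm to $\mathbb R^m$ is at most $\mathsf{poly}(N)$, and $\nabla f_i=J_i^\top B$. Given $\mathbf W^{(0)}$, the two quantities
$$\langle J_i\mathbf Z,J_j\mathbf Z\rangle=p_i^\top Qp_j\qquad\text{and}\qquad\tfrac1m\langle J_i^\top B,J_j^\top B\rangle$$
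have the same mean $\operatorname{tr}(J_iJ_j^\top)/m$. Each is a quadratic form in standard Gaussians, with a matrix of rank at most $m$ and norm at most $\mathsf{poly}(N)/m$. By Hanson–Wright, each is within $\varepsilon/3$ of this mean. □

### 9.2 Proof of Theorem 4

Let $w=\sum_i\nu_ip_i$.

**Lower bound.** The matrix $\kappa'(\Sigma)$ is the Gram matrix of the variables $\phi'(z_v)$ for $z\sim\mathcal N(0,\Sigma)$, and $\mathcal T$ preserves semidefiniteness. Induction and the Schur product theorem give $\Theta\succeq\kappa'(\Sigma)\circ\Sigma\succeq0$.

Choose $\alpha_v\in\mathbb R^N$ with Gram matrix $\Sigma$, and let $\psi(\xi)=\sum_vw_v\phi(\alpha_v\cdot\xi)$. Then $\psi=\langle\xi,\nabla\psi\rangle$, and $\nabla\psi$ depends only on the direction of $\xi$. Therefore
$$w^\top Hw=\mathbb E\psi^2\le\mathbb E\|\xi\|^2\cdot\mathbb E\|\nabla\psi\|^2=N\,w^\top(\kappa'(\Sigma)\circ\Sigma)w\le N\,w^\top\Theta w .$$
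Since $\max_iV_{ii}\ge1/\pi$, this also gives $\|K\|_2\ge1/(\pi N)$. Fact 9.1 gives $K_{ii}\le N$, and hence $\|K\|_2\le N^2$.

**Upper bound.** For $t\in[0,1]$, define $\Sigma(t)=t\,(X+\mathcal T(H(t)))$ and $H(t)=\kappa(\Sigma(t))$ entrywise. Since $\kappa_j\ge0$, induction and the Schur product theorem show that $H(t)=\sum_{j\ge0}t^jH_j$, with every $H_j$ semidefinite and entrywise nonnegative. We have $H(1)=H$ and
$$H'(t)=\kappa'(\Sigma(t))\circ\big(X+\mathcal T(H(t))+t\,\mathcal T(H'(t))\big).$$
Thus $0\le H'(t)\le H'(1)=\Theta\le N$. It follows that $H-H(t)$ and $\Sigma-\Sigma(t)$ have entries $O(N(1-t))$.

Subtract the displayed recursion from that of $\Theta$. Fact 9.1 gives $|\Theta-H'(t)|\le\mathsf{poly}(N)\sqrt{1-t}$. Moreover $jt^{j-1}\le1/(1-t)$, so $H'(t)\preceq H/(1-t)$. Hence
$$\nu^\top K\nu\le\frac{\nu^\top V\nu}{1-t}+\mathsf{poly}(N)\sqrt{1-t}.$$
If $0<\nu^\top V\nu\le1$, take $1-t=(\nu^\top V\nu)^{2/3}$. If $\nu^\top V\nu=0$, let $t\to1$. Otherwise use $\|K\|_2\le N^2$. □

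## 10 Theorems 1 and 2: Convergence Rate and Its Converse

Assume the conclusions of Theorem 3 with accuracy $\varepsilon_0\le1/5$. Write $\mu=\eta m$ and $r_t=f(\mathbf W^{(t)})-y$. Let $\widetilde r_t$ equal $\frac n{|S|}r_t$ on the batch and zero elsewhere. Then $\mathbb E\widetilde r_t=r_t$ and $\|\widetilde r_t\|\le N\|r_t\|$.

In the ball, $\|\nabla f_i\|_F\le2\sqrt{Nm}$. So if $\mathbf W^{(t)}$ is in the ball,
$$\|\mathbf W^{(t+1)}-\mathbf W^{(t)}\|_F\le2N\mu\|\widetilde r_t\|/\sqrt m.\tag{10.1}$$
If $\mathbf W^{(t+1)}$ is also in the ball, the three parts of Theorem 3 give
$$r_{t+1}=r_t-\mu(K\widetilde r_t+e_t),\qquad\|e_t\|\le5\varepsilon_0N^2\|\widetilde r_t\|.\tag{10.2}$$

*Proof of Theorem 1.* Take $\varepsilon_0=\lambda/(20N^4)$ and recall that $\mu=\lambda/(8N^7)$. Theorem 4 gives $K\succeq(\lambda/N)\mathbf I$. Whenever (10.2) holds for every possible batch,
$$\mathbb E\|r_{t+1}\|^2\le\Big(1-\frac{2\mu\lambda}N+10\mu\varepsilon_0N^3+4\mu^2N^6\Big)\|r_t\|^2=\Big(1-\frac{\mu\lambda}N\Big)\|r_t\|^2 .$$

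Let $\ell_t=2N^2\mu\|r_t\|/\sqrt m$, and let $t^*$ be the first $t$ with $\ell_0+\dots+\ell_t>\omega$. By (10.1), for $t<t^*$ both $\mathbf W^{(t)}$ and $\mathbf W^{(t+1)}$ lie in the ball, whichever batch is drawn. Therefore
$$\mathbb E\big[\|r_t\|^2\mathbb 1_{t\le t^*}\big]\le(1-\mu\lambda/N)^t\|r_0\|^2,\qquad\mathbb E\sum_{t\le t^*}\ell_t\le\frac{4N^3\|r_0\|}{\lambda\sqrt m}.$$

By Lemma 7.4 and Markov's inequality over $B$, we have $\|r_0\|\le R+O(\sqrt{N/p})$ except with probability $p/4$. For $m$ as in the theorem, the second expectation is then at most $p\omega/4$. So $t^*=\infty$ except with probability $p/4$. Markov's inequality applied to the first expectation gives the bound on $T$. For GD the iteration is deterministic, and none of the initialization events involves $y$. □

*Proof of Theorem 2.* Take $\varepsilon_0=m^{-c_0}$. For a small absolute constant $c_0$ and $m\ge\mathsf{poly}(N)$, Theorem 3 applies with $\omega\ge m^{-1/4}$. A stable step size has $\|\mathbf I-\mu K\|_2\le1$ and $\mu\le\pi N$.

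By (10.2), $\|r_{t+1}\|\le(1+16\varepsilon_0N^3)\|r_t\|$. Together with (10.1), induction shows that $\|r_t\|\le2R$ and that the iterates stay in the ball, for all $t\le m^{c_0}/(R\,\mathsf{poly}(N))$. During this time, one step changes $\langle\nu,f\rangle$ by at most
$$2\pi NR\big(\|K\nu\|+5\varepsilon_0N^2\big)\le R\,\mathsf{poly}(N)\big((\nu^\top V\nu)^{1/6}+m^{-c_0}\big).$$
The inequality uses $\|K\nu\|^2\le\|K\|_2\,\nu^\top K\nu$ and Theorem 4. Summing over the steps proves the theorem. □

## 11 Theorem 5: The Random-Walk Criterion

For a template node $v$, write $v$ and $v'$ for its copies on two sequences $x$ and $x'$.

### 11.1 Separation

Let $z_v=1-\Sigma_{vv'}$ and $\chi(z)=1-\kappa(1-z)$. Since incoming edges carry different matrices, $z_v$ is the $c_e^2$-weighted average of the values on its incoming edges. An edge from a node $u$ has value $\chi(z_u)$. An edge from position $j$ has value $\frac12\|x_j-x_j'\|^2\le1$.

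The function $\chi$ is increasing, and (2.1) gives $z(1-\sqrt z/2)\le\chi(z)\le z$ on $[0,1]$. Dividing all source values by $N^2$ can only decrease every $z_v$. After this change all values are at most $N^{-2}$, so each application of $\chi$ keeps a fraction at least $1-\frac1{2N}$. Paths contain at most $N$ nodes. Hence, at the sink,
$$1-\Sigma_{vv'}\ge\operatorname{dist}(x,x')/(4N^2).$$

Expand $V=\sum_j\kappa_jV^{(j)}$, where $V^{(j)}_{il}=p_i^\top\Sigma^{\circ j}p_l$. Every $V^{(j)}$ is semidefinite and has diagonal entries at least $1/N$. Take the least even $j\ge4N^2\log(2N^2)/\Delta$. The off-diagonal entries of $V^{(j)}$ are then at most $1/(2N^2)$, so $V^{(j)}\succeq\mathbf I/(2N)$. Thus $\lambda\ge\kappa_j/(2N)$, which proves (a). □

### 11.2 No Pre-Activation Is Too Close to Zero

The next lemma needs proof because, under sharing, $s_v$ depends on the row of $\mathbf W$ that multiplies it.

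**Lemma 11.1.** *For any ReLU circuit with $m\ge\mathsf{poly}(N)$, with probability at least $0.99$ the matrix $\mathbf D$ is constant on the ball $\|\mathbf W-\mathbf W^{(0)}\|_F\le m^{-4}$.*

*Proof.* Fix $\tau=1/\mathsf{poly}(N)$ as in Lemma 8.2, with its radius $\omega\ge m^{-1/2}$. Call $\mathbf W^{(0)}$ *good* if Lemma 7.5 holds and its forward matrix $\Xi$ is $\tau$-regular.

Fix a node $v$ and a coordinate $k$. Let $e$ be the deterministic unit vector along $(x_v,(\bar c_{v,a}\mathbf 1/\sqrt m)_a)$. At a good point, (R2) gives $\langle\mathbf 1/\sqrt m,h_u\rangle\ge0.2$ for every $u$. With (2.2), this gives $\langle e,s_v\rangle\ge0.2$.

Add $te^\top$ to row $k$ of $\mathbf W^{(0)}$, where $|t|\le\omega$. In (8.1), the vector $q$ is supported on the $N$ coordinates $(u,k)$, and $\|q\|\le1.03\sqrt N|t|$. Let $\mathbf P$ cover these coordinates and all sign changes. By Lemma 8.1, the second term of (8.1) has magnitude at most $|t|/100$ in coordinate $(v,k)$. So $g_{v,k}$ changes by at least $|t|/10$.

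Consider the set of good points with $|g_{v,k}|\le m^{-3}$. On any line in the chosen direction, two points of this set are either within $20m^{-3}$ of each other or more than $\omega$ apart. The position along the line is $\mathcal N(0,1/m)$, independently of the line. So the set has probability $O(m^{-5/2})$.

A union bound over $(v,k)$ shows that, with probability at least $0.99$, the initialization is good and every $|g_{v,k}|$ exceeds $m^{-3}$. Since $\Lambda_1<m$, Lemma 8.2 finishes the proof. □

### 11.3 Proof of Theorem 5(b)

**The outputs nearly coincide at finite width.** Suppose the forward matrix $\Xi$ is $\varepsilon$-regular with $\varepsilon=\frac1{100N}$. Write $\phi(\alpha_v\cdot\xi)-\phi(\alpha_{v'}\cdot\xi)$ as an integral along the segment from $\alpha_{v'}$ to $\alpha_v$, which avoids zero. Jensen's inequality and (R1) with $\alpha=\alpha'$ give
$$\|h_v-h_{v'}\|^2\le(1+\varepsilon)\|s_v-s_{v'}\|^2=(1+\varepsilon)\sum_{e=(u,v)}c_e^2\|h_u-h_{u'}\|^2 .$$
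The error is relative, so this holds however small the difference is. Iterating bounds the squared difference at the sink by $2\operatorname{dist}(x,x')$. Averaging over the matching, we obtain
$$\big\|\textstyle\sum_i\nu_io_i\big\|\le\sqrt\Delta\qquad\text{with probability at least }1-e^{-m/\mathsf{poly}(N)}.\tag{11.1}$$
Letting $m\to\infty$ in Lemma 7.4 shows that $\nu^\top V\nu\le\Delta$.

Let $c_1>0$ be a small absolute constant. If $m\ge\Delta^{-c_1}$, the claim follows from Theorem 2 with $R=1$. So assume $m<\Delta^{-c_1}$, and put $\varrho=\Delta^{1/6}$. Below, $\Gamma$ is a fixed, sufficiently large power of $m$. We choose $c_1$ so that $\Gamma\le\varrho^{-1/10}$.

**The function $U=\langle\nu,f\rangle$ is flat.** On the ball of Lemma 11.1,
$$h=(\mathbf I-\mathbf{DM})^{-1}\mathbf D(\mathbf Ax_v)_v$$
with $\mathbf D$ fixed. This is a polynomial in $\mathbf W$. By Lemma 7.5 and a Neumann series, it is bounded by $\mathsf{poly}(N)$ on the complex ball of the same radius. We may assume $\|B\|\le2\sqrt m$. Cauchy's estimates then bound the first three derivatives of every $f_i$ by $\mathsf{poly}(m)$ on half of that ball.

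Consider the $\mathsf{poly}(m)$ points obtained from $\mathbf W^{(0)}$ by at most two coordinate steps of size $\pm\varrho$. By Cauchy–Schwarz for Gaussian densities, such a shift turns an event of probability $\epsilon$ into one of probability at most $e^{2m\varrho^2}\sqrt\epsilon$. So with probability at least $0.99$, the bound in (11.1) holds at all these points. There, $|U|\le2\sqrt m\,\varrho^3$.

Central differences now bound the gradient of $U$ at $\mathbf W^{(0)}$ by $\mathsf{poly}(m)\varrho^2$, and its Hessian by $\mathsf{poly}(m)\varrho$. By Taylor's theorem, on the Frobenius ball $\mathcal B$ of radius $\varrho$ around $\mathbf W^{(0)}$,
$$|U-U(\mathbf W^{(0)})|\le\Gamma\varrho^3,\qquad\|\nabla U\|_F\le\Gamma\varrho^2,\qquad\|\nabla^2U\|_2\le\Gamma\varrho .$$

**GD stays in $\mathcal B$.** For our labels,
$$F=\tfrac12-\big(U-U(\mathbf W^{(0)})\big)+\tfrac12\|f-f(\mathbf W^{(0)})\|^2 .$$
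So $F\ge\frac12-\Gamma\varrho^3$ on $\mathcal B$. At points of $\mathcal B$ with $F\le\frac12$, we have $\|f-f(\mathbf W^{(0)})\|^2\le2\Gamma\varrho^3$, and hence $\|\nabla F\|_F\le\Gamma^2\varrho^{3/2}<\varrho/2$.

Theorem 3(c), with accuracy $1/(100N^2)$, gives $\|\nabla^2F\|_2\le1.1\,m\|K\|_2+O(\Gamma\varrho)$ on $\mathcal B$. A stable step size has $\eta\le\pi N/m\le1$, and therefore $\eta\|\nabla^2F\|_2\le3/2$.

It follows that a step from a point within distance $\varrho/2$ of $\mathbf W^{(0)}$, with $F\le\frac12$, stays in $\mathcal B$ and decreases $F$ by at least $\frac\eta4\|\nabla F\|_F^2$. The total decrease is at most $\Gamma\varrho^3$. Up to and including the first exit from the smaller ball, Cauchy–Schwarz gives
$$\|\mathbf W^{(t)}-\mathbf W^{(0)}\|_F^2\le t\sum_{s<t}\eta^2\|\nabla F(\mathbf W^{(s)})\|_F^2\le4t\,\Gamma\varrho^3 .$$
So no exit occurs while $t\le1/(16\Gamma\varrho)$. This is at least $\Delta^{-0.15}/16$ iterations, and $F\ge1/4$ throughout. □

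## 12 Theorem 6: Convolutional Networks

The backward walk makes $L$ independent uniform steps in $\{-1,0,1\}^2$, and $N=\mathsf{poly}(nL)$.

**Convergence.** In one coordinate, a displacement $z$ with $|z|\le d/2\le L/2$ is realized by step counts that are each within $|z|+2$ of $L/3$. The relative entropy of these frequencies from the uniform distribution is $O(d^2/L^2)$. By the method of types, the counts occur with probability at least $(L+1)^{-3}e^{-O(d^2/L)}$. The two coordinates are independent, so $\min_j\pi_j\ge e^{-O(d^2/L)}/\mathsf{poly}(L)$. Apply Theorem 5(a) with $\Delta=\delta^2\min_j\pi_j$.

**Lower bound.** Use two orthogonal tokens, "blank" and "mark". Let $z=\lfloor d/2\rfloor-1$. The first image has marks at $(0,0)$ and $(z,0)$, and the second has marks at $(0,0)$ and $(z+1,0)$. Neither is a translate of the other.

A square window of radius $r=\lfloor d/8\rfloor$ contains at most one mark. In each image, every offset of a mark within the window occurs exactly twice, and all other windows are blank. So the translates of the two images can be matched to agree on the window around the origin. By Hoeffding's inequality, the walk ends outside this window with probability at most $4e^{-r^2/2L}$. Every matched pair therefore has $\operatorname{dist}\le8e^{-r^2/2L}$. If this is at most 1, apply Theorem 5(b). Otherwise the claimed bound is trivial. □
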